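# The ordering time of the one-dimensional Parameter-Less Self-Organizing Map with zero minimum neighbourhood

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Parameter-Less Self-Organizing Map (PLSOM) ties its learning rate and neighbourhood width to the current fitting error. We determine how long it takes to order a chain of $N$ nodes when the inputs are uniform on $[0,1]$, the neighbourhood parameter $\beta\ge1$ is fixed and the minimum neighbourhood size is zero. From independent uniform initial weights the mean ordering time is $\exp(N^{2+o(1)})$, far more than the $N!$ trials that suffice on average for sorting by random reshuffling. The upper bound holds from every initial state. If the weights are drawn from a proper subinterval, $\exp(N^{2+o(1)})$ is also the typical time. In that case, with probability close to one, all but polylogarithmically many nodes keep their initial relative order for $\exp(\Omega(N^2/\ln N))$ steps. If the weights are drawn from $[0,1]$ and the error normaliser starts at a fixed positive value, the typical ordering time exceeds $N!$ even when $\beta$ grows as fast as $\sqrt N/\ln^2N$.

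## 1 Introduction

Kohonen's Self-Organizing Map (SOM) [11] is usually trained with a neighbourhood that shrinks according to a timetable. The PLSOM of Berglund and Sitte [1] has no timetable. Each update has a size and a width that depend on how far the input lies from the winning weight.

Berglund and Sitte report that this speeds up ordering. They give a computer-assisted ordering proof for three nodes with a simplified neighbourhood function, and conjecture that chains of any length become ordered when only the winner's immediate neighbours share its update. As evidence that ordering extends to larger maps, they show a map untangling itself with minimum neighbourhood size zero.

We ask how good an ordering guarantee for long chains can be under that rule. The difficulty is that a small fitting error does not imply order. Evenly spaced weights fit uniform inputs equally well in any permutation, and once the fit is good the neighbourhood collapses. We prove that for fixed $\beta$ the collapse comes before almost any sorting has been done, and we determine the time needed to recover, up to logarithmic factors in the exponent.

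### 1.1 Previous works

For the one-dimensional SOM with constant learning rate, Cottrell and Fort [5] and Bouton and Pagès [4] proved that the ordering time is almost surely finite and has an exponential moment; see the survey [6]. These results concern a fixed number of nodes. Erwin, Obermayer and Schulten [8] showed that narrow Gaussian neighbourhoods create metastable states, which can slow ordering by orders of magnitude. Heskes [10] estimated the time needed to remove topological defects for a variant of the SOM that has an energy function.

For the PLSOM, Berglund [2] observed sensitivity to outliers and to the initial weights, and proposed a different normalisation. Rougier and Boniface [13] studied a related error-driven map experimentally. We know of no published bound, upper or lower, on the ordering time of the PLSOM as a function of $N$.

Our upper bound follows the plan of [5], which is to exhibit an input sequence that orders the map. Our lower bound uses an exponential drift argument in the manner of Hajek [9]. Its potential function draws on the moving barriers of Batson, Spielman and Srivastava [3] and on the comparison arguments used for viscosity solutions [7]. We use no theorem from these papers.

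### 1.2 Overview

Section 2 defines the algorithm, Section 3 states the results and Section 4 explains the mechanism behind them. Section 5 discusses consequences and Section 6 concludes. The lower bounds are proved in Appendix A and the upper bound in Appendix B.

## 2 Algorithm

The nodes $1,\dots,N$ form a chain. The state consists of weights $w_1,\dots,w_N\in[0,1]$ and a normaliser $r\in[0,1]$. The inputs are independent and uniform on $[0,1]$.

Given an input $x$, the winner $c$ is the node with the nearest weight, with ties going to the smallest index. The *error* is $u=|x-w_c|$. One step is

$$r\leftarrow\max(r,u),\qquad \epsilon=u/r,\qquad w_i\leftarrow w_i+\epsilon\,h_{|i-c|}(\epsilon)\,(x-w_i). \tag{1}$$

Nothing moves if $u=0$. Starting from $r=0$ gives the initialisation of [1]. The neighbourhood function is

$$h_k(\epsilon)=e^{-k^2/\Theta(\epsilon)^2},\qquad \Theta(\epsilon)=\beta\ln\big(1+(e-1)\epsilon\big)\quad\text{or}\quad\Theta(\epsilon)=\beta\epsilon, \tag{2}$$

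with $\beta\ge1$. These are the width rules of [1] with minimum neighbourhood size $\theta_{\min}=0$, the usual value there for the logarithmic rule. In both cases $\Theta$ is increasing and concave, and $\beta\epsilon\le\Theta(\epsilon)\le2\beta\epsilon$.

All our results also hold when only the winner and its immediate neighbours are updated, that is, when $h_k$ is replaced by $0$ for $k\ge2$.

The *ordering time* $T$ is the number of inputs after which $w_1,\dots,w_N$ is first strictly monotone.

## 3 Performance

Every statement in this section refers to the algorithm (1)–(2) with uniform inputs.

### 3.1 Fixed neighbourhood parameter

**Theorem 1:** Fix $\beta\ge1$, $\delta>0$ and one of the following starting conditions.

- (a) $r=0$, and all weights lie in a fixed closed interval $I\subsetneq[0,1]$.
- (b) $r\ge\eta$ for a fixed $\eta>0$.

There is $c_1>0$ such that the following holds for all large $N$ and all such initial states whose weights are pairwise at least $N^{-7}$ apart. With probability at least $1-\delta$, some set of at least $N-(\ln N)^{27}$ nodes keeps its initial relative order at all times up to $\exp(c_1N^2/\ln N)$.

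**Theorem 2:** Fix $\beta\ge1$. There is $C$ such that, for all large $N$ and every initial state,

$$\mathbb E\,T\le\exp(CN^2\ln^2N).$$

If $r\ge(\ln N)/N$ initially, then $\mathbb E\,T\le\exp(CN^2\ln N)$.

**Corollary 3:** Fix $\beta\ge1$. Start from $r=0$, with weights drawn independently and uniformly from a fixed interval $I\subseteq[0,1]$ of positive length. Then

$$\mathbb E\,T=\exp\big(N^{2+o(1)}\big).$$

If $I$ has length less than one, then for every $\delta>0$ there are $c_1,C>0$ such that, for all large $N$,

$$\mathbb P\big(c_1N^2/\ln N\le\ln T\le CN^2\ln N\big)\ge1-\delta .$$

### 3.2 Growing neighbourhood parameter

**Theorem 4:** Fix $\eta\in(0,1]$ and let $1\le\beta\le\sqrt N/\ln^2N$. Start from $r\ge\eta$, with weights drawn independently and uniformly from $[0,1]$. With probability tending to one, no two weights change their relative order before time

$$\exp\Big(10^{-6}\,\eta^3\,\frac{N^2}{\beta^2\ln N}\Big).$$

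This time exceeds $N!$ for large $N$. Positive starting values of $r$ occur in [1], which takes $r=1$ in its proof and $r=0.65$ in its untangling experiment.

### 3.3 Limitations

The results are asymptotic, and we have not optimised the constants or the power of $\ln N$ in Theorem 1. They do not cover a positive minimum neighbourhood size, the fixed linear neighbourhood function used in the three-node proof of [1], or $\beta$ comparable to $N$. For $r=0$ and weights drawn from all of $[0,1]$, we determine the mean ordering time but not the typical one.

## 4 Analysis

This section is an informal account and is not used in the proofs.

### 4.1 Why the exponent is two

Suppose that $r$ is of order one and the weights are spread out. Then $\epsilon$ is of order $1/N$, so the winner's neighbours receive only a fraction $\exp(-\Omega(N^2/\beta^2))$ of the update. The winner itself cannot pass another weight. Neighbours begin to matter only when the weights leave an empty interval, or *hole*, of length about $G=1/(\beta\sqrt{\ln N})$.

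Consider the sum of the reciprocals of the gaps between adjacent weights. It is about $N^2$ for even spacing, and at least about $N^2/(1-G)$ when there is a hole of length $G$. An input shortens a gap $g$ by at most $g^2/4r$, so it raises the sum by a bounded amount. Opening a hole therefore takes of order $GN^2$ inputs, all working against the tendency of the weights to spread.

Conversely, once a hole is available, the nodes can be brought into it a few at a time, sorted there and stacked at its edges. Stacking one node at distance of order $1/N$ from the next takes about $N$ inputs, so about $N^2$ suitable inputs sort the chain.

### 4.2 From counting to probability

The sum of reciprocal gaps does not itself give a proof. When the gaps vary slowly along the chain, random fluctuations raise it faster than the mean motion lowers it.

We therefore evaluate the sum on an auxiliary chain that lies above the sorted weights and is pushed by them through a short-range barrier. The gaps of this chain are monotone and never exceed $1/N$. It ignores small fluctuations, and its barrier can be compared with the true weights one gap at a time, even next to a large hole.

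## 5 Discussion

The three-node proof in [1] is a drift argument towards an ordered point. Theorem 1 limits every argument of this kind for the rule (2) with fixed $\beta$. Suppose a function of the state takes values in $[0,K]$ and decreases in expectation by at least $\kappa$ at every unordered state. Then $\mathbb E\,T\le K/\kappa$, so $K/\kappa\ge\exp(\Omega(N^2/\ln N))$.

Theorem 2 shows that long chains do become ordered almost surely under (2), also when only immediate neighbours are updated. The conjecture of [1] is thus correct for this rule and large $N$, but ordering from a random start takes superfactorial time on average.

It remains open to find the exact power of $\ln N$ in $\ln T$, and the smallest growth rate of $\beta$ that gives polynomial ordering time. In the setting of Theorem 4, that rate must exceed $\sqrt N/\ln^2N$.

## 6 Conclusion

With uniform inputs, fixed $\beta$ and zero minimum neighbourhood size, the one-dimensional PLSOM orders $N$ randomly initialised nodes in mean time $\exp(N^{2+o(1)})$. The rule reduces its own neighbourhood as soon as the inputs are well covered, whether or not the map is ordered. In this setting, removing the annealing timetable does not remove the need to choose the neighbourhood parameter to suit the size of the map.

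## Appendix A. Proof of the lower bounds

Fix $\eta\in(0,1]$. The proof has three parts.

1. We compare the PLSOM with a rule that moves only the winner (A.1).
2. We show that nearly even spacing, once reached, freezes the order for a very long time (A.2).
3. We show that such spacing is reached after disturbing only a few nodes (A.3).

In A.1 and A.2, the meaning of "large $N$" depends only on $\eta$.

### A.1 Moving only the winner

Let $y_1\le\dots\le y_N$ be the sorted weights. Define the *gaps*

$$g_0=2y_1,\qquad g_j=y_{j+1}-y_j\quad(1\le j<N),\qquad g_N=2(1-y_N),$$

and let $M=\max_jg_j$. A primed sum gives weight $1/2$ to the indices $0$ and $N$, so that $\sum'g_j=1$ and $\sum'1=N$. The vector $y_j^*=(j-\tfrac12)/N$ has all gaps equal to $1/N$.

Every error is at most $M/2$, so $r$ does not change when $M\le2r$. In that case the *winner-only step* acts as follows:

- an input $y_j+u$ with $0<u<g_j/2$ moves $y_j$ right by $u^2/r$;
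- an input $y_j-u$ with $0<u<g_{j-1}/2$ moves $y_j$ left by $u^2/r$.

For this step,

$$\mathbb E\,\Delta y_j=\frac{g_j^3-g_{j-1}^3}{24r},\qquad \mathbb E\,u^4=\frac1{80}{\sum}'g_j^5. \tag{3}$$

Sorting does not increase $\ell^1$ distances. Hence the true new sorted vector differs from the winner-only one, in $\ell^1$, by at most the total displacement of the non-winners.

Put $\epsilon_0=1/(10\beta\sqrt{\ln N})$, and call an input *quiet* if $\epsilon\le\epsilon_0$.

**Lemma 1:**

- (i) A quiet input moves the non-winners by at most $N^{-24}$ in total.
- (ii) Any input moves a node with $|i-c|\ge1/\epsilon_0$ by at most $N^{-25}$.
- (iii) There is $u_0=u_0(\beta,\eta)\in(0,\eta^2/5]$ such that, if $r\ge\eta$ and $u\le u_0$, the non-winners move by at most $u^4$ in total.

**Proof:** Node $i$ moves by at most $h_{|i-c|}(\epsilon)$, and $h_k(\epsilon)\le\exp(-k^2/4\beta^2\epsilon^2)$. This gives (i) and (ii). In (iii) the total is at most $2\sum_{k\ge1}q^{k^2}$ with $q=\exp(-\eta^2/4\beta^2u^2)$, which is less than $u^4$ for small $u$. ∎

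**Lemma 2:** Let $N$ be large, and let two weights be at distance $\ell\ge N^{-11}$. Suppose that in one step either both move by at most $N^{-24}$, or $r\ge\eta$ and the input is quiet. Then they keep their order, and $1/\ell$ increases by at most $1/\eta$.

The same bound holds for a gap $\ell=g_j\ge N^{-11}$, $1\le j<N$, if $r\ge\eta$ and the input is quiet.

**Proof:** If one of the two weights wins and moves towards the other, then $u\le\ell/2$. It therefore moves by at most $\min(\ell/2,\ell^2/4\eta)$. The new signed distance satisfies

$$\ell'\ge\ell-\min(\ell/2,\ell^2/4\eta)-2N^{-24}\ge\ell/3.$$

Hence $1/\ell'-1/\ell\le3/(4\eta)+6N^{-2}\le1/\eta$. The same calculation applies to a gap. ∎

### A.2 Nearly even spacing freezes the order

In this subsection $1\le\beta\le\sqrt N/\ln^2N$ and $r\ge\eta$. Put

$$\rho=\frac{\eta\epsilon_0}{3},\qquad\lambda=\frac{\eta}{500},\qquad H=\lambda\rho^2N^2.$$

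For large $N$ we have $(\ln N)/\sqrt N\le\rho\le\eta/30$. If $M\le5\rho$, every input is quiet and leaves $r$ unchanged.

We now define the potential. The barrier is

$$V(d)=\ln\frac\rho d+\frac d\rho-1\quad(0<d\le\rho),\qquad V(d)=0\quad(d\ge\rho).$$

It is nonnegative, convex and continuously differentiable, with $p(d):=-V'(d)=(1/d-1/\rho)_+$.

For $z\in\mathbb R^N$ put

$$\gamma_0=1/N,\qquad\gamma_j=z_{j+1}-z_j\quad(1\le j<N),\qquad\gamma_N=2(1+\rho-z_N).$$

Define

$$\Phi(z)={\sum}'\frac{(1-N\gamma_j)^2}{\gamma_j},\qquad\Lambda(y)=\min_z\Big\{\lambda\Phi(z)+\sum_{j=1}^NV(z_j-y_j)\Big\}, \tag{4}$$

where the minimum is over all $z$ with every $\gamma_j>0$ and every $z_j>y_j$. This set is open and nonempty. The objective tends to infinity at its boundary and at infinity, so the minimum is attained.

At a minimiser write $d_j=z_j-y_j$ and $p_j=p(d_j)$. Differentiating in $z_j$ gives

$$\lambda\big(\gamma_j^{-2}-\gamma_{j-1}^{-2}\big)=p_j\quad(1\le j\le N). \tag{5}$$

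In particular, $1/N=\gamma_0\ge\gamma_1\ge\dots\ge\gamma_N$ and $p_j\gamma_j^2\le\lambda$. Since $z_j-y_j^*-\rho=\sum'_{i\ge j}(1/N-\gamma_i)$, the Cauchy–Schwarz inequality gives

$$0\le z_j-y_j^*-\rho\le\sqrt{\Phi(z)}/N. \tag{6}$$

Thus $\Lambda(y)\le H$ implies $y_j\le y_j^*+2\rho$ for all $j$.

**Lemma 3:** Let $N$ be large, $M\le5\rho$ and $\Lambda(y)\le H$. The sorted vector $y'$ after one PLSOM step satisfies

$$\mathbb E\,e^{\Lambda(y')}\le e^{\Lambda(y)}+e^{H/4}.$$

**Proof:** We bound $\Lambda(y')$ by keeping the minimiser $z$ for $y$ fixed. Steps 1–3 treat the winner-only step. Write $s=u^2/r$ and

$$a(d,u)=e^{V(d-s)-V(d)}-1,\qquad b(d,u)=1-e^{V(d+s)-V(d)}.$$

By convexity, $a(d,u)\ge sp(d)\ge b(d,u)\ge0$, and $b$ is nonincreasing in $d$ and nondecreasing in $u$. The definitions of the gaps give

$$g_j-\gamma_j=d_j-d_{j+1}\quad(1\le j<N),\qquad g_N-\gamma_N=2(d_N-\rho). \tag{7}$$

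*Step 1: the barrier is not crossed.* We claim that $s\le d_j/2$ whenever $u\le\max(\gamma_j,g_j/2)$.

Since $1/d_j\le p_j+1/\rho$, we have $\gamma_j^2/d_j\le\lambda+1/(\rho N^2)\le2\lambda$. So $u\le\gamma_j$ gives $s\le d_j/250$. If $g_j>2\gamma_j$, then (7) gives $g_j\le4d_j$, so $u\le g_j/2$ gives $s\le g_jd_j/\eta\le d_j/6$. This proves the claim.

Thus $z$ remains admissible. Put $A_j(t)=\int_0^{t/2}a(d_j,u)\,du$ and $B_j(t)=\int_0^{t/2}b(d_j,u)\,du$. The expected relative change in the exponential of the objective in (4) is

$$E=-B_1(g_0)+\sum_{j=1}^{N-1}\big[A_j(g_j)-B_{j+1}(g_j)\big]+A_N(g_N).$$

*Step 2: replacing $g_j$ by $\gamma_j$.* Let

$$R_j=\int_{\gamma_j/2}^{\gamma_j}\big[a(d_j,u)-b(d_j,u)\big]\,du\ge0.$$

We claim that for $1\le j<N$,

$$A_j(g_j)-B_{j+1}(g_j)\le A_j(\gamma_j)-B_{j+1}(\gamma_j)+R_j. \tag{8}$$

There are three cases.

- If $g_j\le\gamma_j$, then $d_{j+1}\ge d_j$, so $a(d_j,u)\ge b(d_{j+1},u)$. Hence $A_j-B_{j+1}$ is nondecreasing on $[0,\gamma_j]$, which gives (8).

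- If $\gamma_j<g_j\le2\gamma_j$, then $b(d_{j+1},u)\ge b(d_j,u)$. The integral over $\gamma_j/2\le u\le g_j/2$ is therefore at most $R_j$.

- If $g_j>2\gamma_j$, we show that $a(d_j,u)\le b(d_{j+1},u)$ for all $u\le g_j/2$. Since $g_j\le r/2$, we have $d_j-d_{j+1}\ge g_j/2\ge4s$. Put $v=sp(d_j-s)$ and $v'=sp(d_{j+1}+s)$. If $v=0$, then $a(d_j,u)=0$. Otherwise $1/v-1/v'\ge2$, because $1/p$ has slope at least one on $(0,\rho)$. Then
$$a(d_j,u)\le e^v-1\le\frac1{1/v-1}\le\frac1{1/v'+1}\le1-e^{-v'}\le b(d_{j+1},u).$$

At the left end, $B_1(g_0)\ge B_1(\gamma_0)$. This is clear if $g_0\ge1/N$. Otherwise $y_1<y_1^*$, so $d_1>\rho$ by (6), and $B_1=0$.

At the right end, $A_N(g_N)\le A_N(\gamma_N)+R_N$. This is clear if $g_N\le\gamma_N$. If $\gamma_N<g_N\le2\gamma_N$, it holds because $d_N>\rho$ and so $b(d_N,\cdot)=0$. If $g_N>2\gamma_N$, then $d_N-\rho\ge g_N/4\ge s$, and $A_N(g_N)=0$.

Regrouping the terms by node gives

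$$E\le\sum_{j=1}^N\Big[\int_0^{\gamma_j}\big(a(d_j,u)-b(d_j,u)\big)\,du-\int_{\gamma_j/2}^{\gamma_{j-1}/2}b(d_j,u)\,du\Big]. \tag{9}$$

*Step 3: estimating the integrals.* Put $D_j=p_j\gamma_j^2(\gamma_{j-1}-\gamma_j)$. By (5),

$$\gamma_{j-1}=\gamma_j\big(1-p_j\gamma_j^2/\lambda\big)^{-1/2},\qquad p_j\gamma_j^2=\lambda\big(1-\gamma_j^2/\gamma_{j-1}^2\big).$$

These identities give, respectively,

$$D_j\ge\frac{p_j^2\gamma_j^5}{2\lambda},\qquad D_j\ge\lambda N(\gamma_{j-1}-\gamma_j)^2. \tag{10}$$

The function $\pi=e^V$ is continuously differentiable and nonincreasing. It satisfies $0\le\pi''(d)\le2\pi(d)/d^2$ for $d\ne\rho$, and $\pi(d/2)\le2\pi(d)$. For $s\le d/2$, Taylor's formula therefore gives

$$a(d,u)-b(d,u)\le16s^2/d^2,\qquad b(d,u)\ge sp(d)-s^2/d^2.$$

Also $d_j^{-2}\le2p_j^2+2\rho^{-2}$. The first integral in (9) is thus at most

$$\frac{7\gamma_j^5(p_j^2+\rho^{-2})}{r^2}\le\frac{14\lambda D_j}{r^2}+\frac7{r^2\rho^2N^5}.$$

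At $u=\gamma_j/2$ we have $sp_j\le1/4$, so $b(d_j,u)\ge sp_j/2-2s^2/\rho^2$. Since $b$ is nondecreasing in $u$, the second integral in (9) is at least

$$\frac{D_j}{16r}-\frac1{16r^2\rho^2N^5}.$$

Now $14\lambda/r\le1/32$ and $\eta\le r\le1$. Put $\sigma=1-N\gamma_N$. By (10) and Cauchy–Schwarz, $\sum D_j\ge\lambda\sigma^2/N^2$. Hence

$$E\le-\frac{\lambda\sigma^2}{32N^2}+\frac8{\eta^2\rho^2N^4}. \tag{11}$$

*Step 4: the other nodes.* From $\Phi(z)\le N^2$ we get $1/\gamma_N\le3N^2$. Hence $p_j\le N^4$ and $d_j\ge N^{-4}/2$. By Step 1 and Lemma 1(i), every distance $z_j-y_j$ stays above $N^{-4}/8$ during the true step. The non-winners therefore change the objective by at most $N^{-19}$, and

$$\mathbb E\,e^{\Lambda(y')}\le e^{\Lambda(y)}(1+E)\,e^{N^{-19}}. \tag{12}$$

Suppose first that $\sigma\le\rho/4$. Then $\lambda\Phi(z)\le2\lambda\sigma^2N^2\le H/8$. Also $p_j\le N^2$ and $V(d)\le\ln(1+\rho p(d))$, so $\sum V(d_j)\le N\ln(1+N^2)$. This is at most $H/8$, since $H\ge\lambda N\ln^2N$. Thus $\Lambda(y)\le H/4$. By (11), the factor multiplying $e^{\Lambda(y)}$ in (12) is at most $2$, and the lemma follows.

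If instead $\sigma>\rho/4$, that factor is at most $1$, by (11) and $\rho^4N^2\ge\ln^4N$. ∎

**Lemma 4:** Suppose that $\|y-y^*\|_\infty\le\rho/2$ at time $0$. With probability $1-o(1)$, uniformly in the initial state:

- all inputs up to time $e^{H/2}$ are quiet;
- no two weights change order between times $N^7$ and $e^{H/2}$.

**Proof:** Let $\bar\Lambda(y)=\Lambda(1-y_N,\dots,1-y_1)$. Lemma 3 applies to $\bar\Lambda$ by symmetry. Let $\tau$ be the first time at which $\max(\Lambda,\bar\Lambda)>H$. Before $\tau$, (6) gives $\|y-y^*\|_\infty\le2\rho$, so $M\le5\rho$ and all inputs are quiet.

Taking $z_j=y_j^*+\rho$ shows that initially $\Lambda,\bar\Lambda\le NV(\rho/2)\le H/4$. By Lemma 3, the expectation of $e^\Lambda+e^{\bar\Lambda}$ at time $\min(t,\tau)$ is at most $2(1+t)e^{H/4}$. Hence

$$\mathbb P(\tau\le e^{H/2})\le4e^{-H/4}.$$

It remains to rule out very small gaps. Fix $1\le j<N$ and put

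$$F(y)=\sum_{i=1}^N\big(\mathbf 1_{\{i>j\}}-y_i^*\big)\,y_i.$$

Its range has length at most $N$. By (3) and summation by parts, its expected change in a winner-only step is

$$\frac1{24r}\Big(\frac1N{\sum}'g_i^3-g_j^3\Big)\ge\frac{N^{-3}-g_j^3}{24r},$$

where we used Jensen's inequality. Before $\tau$, and while $g_j<1/2N$, the true expected change is therefore at least $N^{-3}/30$.

By optional stopping, from any state the mean time until $g_j\ge1/2N$ or $\tau$ occurs is at most $30N^4$. Splitting time into blocks of $60N^4$ steps, the probability that neither occurs in $N^7$ given consecutive steps is at most $2^{-\lfloor N^3/60\rfloor}$.

Take a union bound over $j$ and over all starting times up to $e^{H/2}\le e^{N^2}$. With probability $1-o(1)$, for every $t\in[N^7,e^{H/2}]$, each interior gap was at least $1/2N$ at some time in $[t-N^7,t]$. Lemma 2 then gives

$$1/g_j(t)\le2N+N^7/\eta\le N^8.$$

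By Lemma 2 again, no two weights change order in the next step. ∎

**Proof of Theorem 4:** The Dvoretzky–Kiefer–Wolfowitz inequality [12] states that the empirical distribution function $F_N$ of $N$ independent uniform variables satisfies $\mathbb P(\sup_x|F_N(x)-x|>a)\le2e^{-2Na^2}$. So initially $\|y-y^*\|_\infty\le\rho/2$ with probability $1-o(1)$. The weights are also pairwise at least $N^{-7}$ apart with probability $1-o(1)$.

On the event of Lemma 4, Lemma 2 keeps every reciprocal distance below $N^7+N^7/\eta\le N^8$ until time $N^7$, and the order is preserved. Lemma 4 covers the remaining time. Finally,

$$H/2=\frac{\eta^3N^2}{9\cdot10^5\,\beta^2\ln N}.\qquad∎$$

### A.3 Reaching nearly even spacing

From now on $\beta$ is fixed, and constants may depend on $\beta$ and $\eta$.

For an integer $1\le n\le N$, let $\mathcal C_n$ be the set of $z\in\mathbb R^N$ whose gaps, defined as in A.1, are all at most $1/n$. This is a polyhedron containing $y^*$, and $\mathcal C_N=\{y^*\}$. Let $Q_n(y)$ be the squared Euclidean distance from $y$ to $\mathcal C_n$. In this subsection $z$ denotes the nearest point of $\mathcal C_n$, $\gamma_0,\dots,\gamma_N$ are its gaps, and $v=y-z$.

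**Lemma 5:** We have

$$Q_n\le2n,\qquad\|v\|_\infty\le\max\big(1/n,\;2(Q_n/n)^{1/3}\big),\qquad M\le1/n+2\|v\|_\infty. \tag{13}$$

If $r\ge\eta$ and $M\le u_0$, one PLSOM step satisfies

$$\mathbb E\,\Delta Q_n\le-\frac{Q_n}{48n^4}+\frac2{\eta^2n^4}. \tag{14}$$

**Proof:** Call an index $j$ *active* if $\gamma_j=1/n$. The optimality conditions for the projection give multipliers $\mu_0,\dots,\mu_N\ge0$, zero at inactive indices, with $v_j=\mu_{j-1}-\mu_j$. Setting $\mu_{-1}=\mu_1$ and $\mu_{N+1}=\mu_{N-1}$, we get

$$g_j-\gamma_j=2\mu_j-\mu_{j-1}-\mu_{j+1}\quad(0\le j\le N).$$

So $0\le g_j\le\gamma_j$ at inactive indices. All gaps of $z$ are therefore nonnegative, which gives $|v_j|\le1$ and $\sum'_{\rm active}1\le n$. Only the at most $2n$ coordinates that border an active gap can have $v_j\ne0$. Hence $Q_n\le2n$.

Suppose that $v_j=\alpha\ge1/n$. Since $y$ is sorted, $v_{j+k}\ge\alpha-k/n$. Since $v_N\le1/2n$, this forces $N-j\ge\alpha n/2$. So at least $\alpha n/2$ coordinates of $v$ are at least $\alpha/2$, and $Q_n\ge\alpha^3n/8$. Negative coordinates are treated symmetrically. This gives the second bound in (13), and the third is immediate.

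Consider a maximal run of active gaps. If it contains neither $0$ nor $N$, the coordinates of $v$ bordering it sum to zero. Otherwise we can use $2v_1=g_0-\gamma_0$ or $2v_N=\gamma_N-g_N$. In every case $|v_i|\le\sum'_{\rm active}|g_j-1/n|$. By Cauchy–Schwarz,

$$Q_n\le2n^2{\sum_{\rm active}}'(g_j-1/n)^2.$$

Put $S=\sum'_{\rm active}(g_j-1/n)(g_j^3-n^{-3})$. Every gap of $y$ exceeding $1/n$ is active, so

$$S\ge\frac{Q_n}{2n^4},\qquad S\ge\frac7{16}{\sum_{g_j\ge2/n}}'g_j^4. \tag{15}$$

Summation by parts and $\sum'(g_j-\gamma_j)=0$ give

$$\sum_{j=1}^Nv_j(g_j^3-g_{j-1}^3)=-{\sum}'(g_j-\gamma_j)(g_j^3-n^{-3})\le-S.$$

The last inequality holds because both factors are nonpositive at inactive indices.

Let $\Delta y$ be the winner-only increment. Keeping $z$ fixed and using Lemma 1(iii), the true step satisfies $\Delta Q_n\le2v\cdot\Delta y+6u^4/\eta^2$. By (3) and (15),

$$\mathbb E\,\Delta Q_n\le-\frac S{12}+\frac1{13\eta^2}\Big(\frac{16}{n^4}+\frac{16}7u_0S\Big)\le-\frac S{24}+\frac2{\eta^2n^4}.$$

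Together with (15), this proves (14). ∎

**Lemma 6:** Fix $\delta>0$ and start from any state with $r\ge\eta$. For large $N$, with probability at least $1-\delta$ there is a time $t_1\le N^5$ such that

- $\|y(t_1)-y^*\|_\infty\le2N^{-1/6}$;
- all inputs up to $t_1$, except possibly the first $(\ln N)^{26}$, are quiet.

We may take $t_1$ to be a stopping time.

**Proof:** Let $n_0$ be a large constant, to be chosen below, and let $N>2n_0$.

*Reaching $M\le1/n_0$.* Suppose that $M>1/n_0$. At most $2n_0$ gaps exceed $1/2n_0$, so some two consecutive gaps differ by at least $1/4n_0^2$. Consider an input at a small distance $u$ from the weight between them, on the side of the larger gap.

The winner moves by $s\in[u^2,u^2/\eta]$. By Lemma 1(iii), the quantity $\sum'g_j^2\in[0,2]$ changes by at most

$$-\frac s{2n_0^2}+3s^2+4u^4.$$

For a small enough constant $u_1$, this is at most $-u_1^2/4n_0^2$ whenever $u\in[u_1,2u_1]$. Such an input has probability $u_1$.

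So from every state with $r\ge\eta$, the condition $M\le1/n_0$ is reached within a bounded number of steps with probability bounded below, uniformly in $N$. By repetition, it is reached within some constant time with probability at least $1-\delta/2$. At that time $Q_{n_0}=0$.

*Doubling.* We run stages $n=n_0,2n_0,4n_0,\dots$, for $n<N$. Put $n'=\min(2n,N)$. Stage $n$ starts with $Q_n\le n^{1/2}$ and lasts $\lceil n^{17/4}\rceil$ steps. It *succeeds* if $Q_n\le n^{3/4}$ throughout and $Q_{n'}\le(n')^{1/2}$ at its end.

While $Q_n\le n^{3/4}$, (13) gives $M\le5n^{-1/12}$. This is at most $u_0$ if $n_0$ is large, so (14) applies to both $Q_n$ and $Q_{n'}$. By optional stopping, $Q_n$ exceeds $n^{3/4}$ during the stage with probability at most

$$\frac{n^{1/2}+O(n^{1/4})}{n^{3/4}}=O(n^{-1/4}).$$

Iterating (14), the expectation of $Q_{n'}$ at the end of the stage, restricted to the event that this has not happened, is at most

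$$2n'\exp(-n^{1/4}/768)+96/\eta^2=O(1).$$

By Markov's inequality, the stage fails with probability $O(n^{-1/4})$. Choose $n_0$ so that these probabilities sum to at most $\delta/2$.

Let $t_1$ be the end of the last stage. If all stages succeed, then $t_1=O(N^{17/4})$ and $Q_N\le N^{1/2}$. By (13), $\|y(t_1)-y^*\|_\infty\le2N^{-1/6}$.

All inputs of stage $n$ are quiet once $5n^{-1/12}\le\eta\epsilon_0$. This holds from some $n=O(\ln^6N)$ onwards, and the earlier stages take $O((\ln N)^{25.5})$ steps in total. ∎

**Proof of Theorem 1:** In case (a), the weights remain in $I$ until the first input outside $I$. The waiting time for this input is geometric. Its error is at least its distance from $I$, which is less than $\eta$ with probability at most $2\eta/(1-|I|)$. So for a small enough $\eta$, with probability at least $1-\delta/2$ we have $r\ge\eta$ after a bounded number of steps. In case (b) this holds from the start.

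Now apply Lemma 6 with $\delta/4$. Since $2N^{-1/6}\le\rho/2$ for large $N$, we can then apply Lemma 4. With probability at least $1-\delta$, the following hold up to time $e^{H/2}$:

- after the first $2(\ln N)^{26}$ inputs, $r\ge\eta$ and every input is quiet;
- after time $2N^7$, no two weights change order.

Discard every node whose chain distance from the winner of one of the first $2(\ln N)^{26}$ inputs is less than $1/\epsilon_0$. For large $N$, at most $(\ln N)^{27}$ nodes are discarded.

By Lemma 1(ii), each remaining node moves by at most $N^{-25}$ at each of those inputs. Lemma 2 therefore applies to every remaining pair at every step up to time $2N^7$, because their reciprocal distance stays below $N^7+2N^7/\eta\le N^8$. So the remaining nodes keep their order until time $2N^7$, and hence until time $e^{H/2}$. Since $H$ is a constant multiple of $N^2/\ln N$, the theorem follows. ∎

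## Appendix B. Proof of the upper bound

Let $\beta$ be fixed and $N$ large. At each step we prescribe an interval of length at least $N^{-3}$, depending on the past. We show that the map becomes ordered if every input falls in its prescribed interval.

If $r<1/4N$, the first input is prescribed to have error between $1/4N$ and $1/2N$. This is possible because $M\ge1/N$. All later errors will be at most $r$, so from then on $r\ge1/4N$ is constant. Put $\omega=1/(100N)$.

### B.1 Carrying a weight

**Lemma 7:** Let $a>y_j$ be a target. Suppose that $y_{j+1}\ge a+\omega/2$, or that $j=N$ and $a\le1-\omega/2$. Then $O(N+(\ln N)/r)$ prescribed quiet inputs bring $y_j$ to within $N^{-3}$ of $a$, and move every other sorted weight by at most $N^{-22}$. The mirror statement holds for moving left.

**Proof:** While $\ell=a-y_j>N^{-3}$, prescribe the inputs $y_j+u$ with $u\in[m/2,m]$, where

$$m=\min\Big(\epsilon_0r,\ \frac{\ell+\omega/2}3,\ \sqrt{r\ell}\Big).$$

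This interval has length at least $N^{-3}$. The input is quiet, and its nearest weight is $y_j$. The winner-only advance lies between $m^2/4r\ge N^{-3}/4$ and $\ell$. By Lemma 1(i), the true advance is at least $m^2/5r$, and any overshoot is at most $N^{-24}$.

We count the steps according to which term attains the minimum.

- The first term does so at most $5/(\epsilon_0^2r)=O((\ln N)/r)$ times.
- When the second does, $1/(\ell+\omega/2)$ increases by at least $1/45$. This happens $O(N)$ times.
- When the third does, $\ell$ shrinks by a factor of at least $5/4$. This happens $O(\ln N)$ times.

The total is $O(N\ln N)$, so Lemma 1(i) bounds the other displacements. ∎

We first use Lemma 7 to put each $y_j$ near $j\omega$. For $j=1,\dots,N$, carry $y_j$ left to $j\omega$ if it lies to the right of that point. Then, for $j=N,\dots,1$, carry $y_j$ right to $j\omega$ if it lies to the left. Finally carry $y_N$ to $1/2$.

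### B.2 Two operations

Call a state *parked* if one node, the *head*, has weight $1/2+o(1)$, and the other weights are pairwise at least $\omega/2$ apart and form two *piles*, in $[0,1/4]$ and $[3/4,1]$. The state just constructed is parked.

To *push* a weight onto a pile is to carry it to distance $\omega$ from the innermost weight of the pile, or from the end of $[0,1]$ if the pile is empty. We describe the effect of each operation on the list of nodes in order of increasing weight.

**Shift.** Push the head onto one pile, and carry the innermost weight of the other pile to $1/2$. The list is unchanged, and the head moves one place along it.

**Pull at the head $k$.** Define $\epsilon_*$ by $h_1(\epsilon_*)=N^{-3/4}$, so that $\epsilon_*$ is of order $(\ln N)^{-1/2}$. Repeatedly prescribe an input at distance $u\in[\epsilon_*r,\,1.01\epsilon_*r]$ from $w_k$, on the side facing $1/2$. By concavity of $\Theta$,

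$$N^{-3/4}\le h_1\le N^{-0.73},\qquad h_i\le N^{-2.92}\quad(i\ge2).$$

Stop when the product $\Pi$ of the factors $1-\epsilon h_1(\epsilon)$ first drops below $1/4$. This takes $O(N^{3/4}\sqrt{\ln N})$ inputs and leaves $\Pi\in[1/5,1/4]$.

Throughout, the inputs and $w_k$ equal $1/2+o(1)$. Each of the nodes $k\pm1$ that exists satisfies

$$w_{k\pm1}-\tfrac12=\Pi\,\big(w_{k\pm1}^{\rm old}-\tfrac12\big)+o(1),$$

with $\Pi$ the current value of the product. These nodes therefore stay on their own sides of the head, at distance at least $1/20-o(1)$, and $k$ wins every time. They end within $1/8+o(1)$ of $1/2$. The difference of their weights is multiplied by exactly $\Pi$, so they keep their mutual order. Every other non-winner moves by at most $N^{-2.1}$ during the whole operation.

Finish by pushing $k\pm1$ onto the piles on their own sides, the outer one first if both are on the same side.

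In the list, a pull at $k$ removes $k-1$ and $k+1$ and reinserts them next to $k$. Each stays on its own side of $k$, and they keep their mutual order.

**Lemma 8:** Any list of the nodes $1,\dots,N$, with any head, can be made monotone by at most $8N$ shifts and $3N$ pulls.

**Proof:** If node $2$ does not lie between nodes $1$ and $3$, pull at whichever of these two is farther from $2$ in the list. This puts $2$ between them. Then pull at $2$, which makes $1,2,3$ consecutive. So far we have used at most $2N$ shifts and two pulls. By symmetry, assume that $1,2,3$ appear in increasing order.

Suppose inductively, for some $3\le k<N$, that

- the nodes $1,\dots,k$ appear in increasing order;
- the nodes $k-2,k-1,k$ are consecutive, and the head is one of them.

Pull at $k$. If $k+1$ was to the right of $k$, the hypothesis now holds for $k+1$. Otherwise $k+1$ was to the left of $k-2$, and two more pulls give

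$$(k-2,\ k+1,\ k-1,\ k)\ \xrightarrow{\ \text{pull at }k-2\ }\ (k-2,\ k-1,\ k+1,\ k)\ \xrightarrow{\ \text{pull at }k-1\ }\ (k-2,\ k-1,\ k,\ k+1).$$

Here the displayed nodes are consecutive in the list. These pulls preserve the relative order of $1,\dots,k$, so the hypothesis again holds for $k+1$. Each value of $k$ costs at most six shifts and three pulls. ∎

### B.3 Completing the proofs

**Proof of Theorem 2:** Carry out the operations of Lemma 8. We check that the state is parked after each one.

There are at most $14N$ pushes, so neither pile extends more than $15N\omega+o(1)<1/4$ from its end of $[0,1]$. Weights enter a pile with spacing $\omega+O(N^{-3})$. While in a pile, a weight is displaced by a total of $O(N\cdot N^{-2.1})=o(\omega)$. So the piles keep their order and separation, and every use of Lemma 7 is justified.

The construction uses $O(N)$ carries and $O(N)$ pulls. The number of prescribed inputs is therefore

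$$L=O\big(N^2+(N\ln N)/r\big),$$

where $r\ge1/4N$. This is $O(N^2\ln N)$ in all cases, and $O(N^2)$ if $r\ge(\ln N)/N$.

From every state, the map thus becomes ordered within $L$ steps with probability at least $N^{-3L}$. Since $r$ never decreases, the same bound applies to each successive block of $L$ steps. Hence $\mathbb E\,T\le LN^{3L}$, which gives both assertions. ∎

**Proof of Corollary 3:** With probability $1-o(1)$, the initial weights are pairwise at least $N^{-7}$ apart. Their order is a uniform random permutation. The probability that it has a monotone subsequence of length $k$ is at most $2\binom Nk/k!$, which tends to zero for $k=\lceil N/2\rceil$.

Suppose that $|I|<1$. The set of nodes given by Theorem 1(a) is then not in monotone order, with probability as close to one as we wish. This proves the lower bound on $\ln T$, and hence the lower bound on $\mathbb E\,T$.

For the upper bound on $\ln T$, recall from the proof of Theorem 1 that, with probability as close to one as we wish, $r$ exceeds a positive constant after a bounded number of steps. Apply the second part of Theorem 2 and Markov's inequality.

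If $|I|=1$, condition on all initial weights lying in $[0,1/2]$. This event has probability $2^{-N}$, so

$$\mathbb E\,T\ge2^{-N-1}\exp(c_1N^2/\ln N)=\exp\big(N^{2-o(1)}\big).$$

In all cases the first part of Theorem 2 gives $\mathbb E\,T\le\exp(N^{2+o(1)})$. ∎
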